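# Limits of Cloud Acceleration in Hierarchical Federated Learning: The Role of Aggregation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical federated learning algorithm QHetFed performs several gradient aggregations inside each device set, followed by one phase of local training. We determine how far any optimizer at the cloud can improve its convergence speed on quadratic losses. Let $\chi$ be the effective condition number of a global iteration. The conventional hierarchical scheme can be accelerated to $O(\sqrt\chi)$ global iterations. QHetFed cannot, if the cloud observes only the aggregated model: its optimal exponent always exceeds $1/2$, and the supremum is exactly $3/5$. We then classify all aggregation schedules. The exponent $1/2$ is attainable from the aggregated model if and only if the schedule is a palindrome. It is attainable with separate access to each set if and only if the schedule is a concatenation of two palindromes. In particular, moving the local phase of QHetFed to the middle of the iteration can save a polynomial factor at no additional cost.

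## I. Introduction

Hierarchical federated learning (FL) places edge servers between the devices and the cloud. Communication with the cloud is slow, so the number of global iterations is a central cost.

Azimi-Abarghouyi and Fodor [1] proposed QHetFed, in which a global iteration consists of $\tau$ intra-set gradient aggregations and then $\gamma$ local steps. For learning rate $\mu$ and Polyak–Łojasiewicz constant $\delta$, their bound contracts by the factor $1-\mu(\tau+\gamma)\delta$ per iteration. They identify slower convergence as a cost of their scheme relative to the conventional Hier-Local-QSGD [2].

The usual remedy is momentum at the server. On quadratic losses, one expects it to reduce the number of iterations to its square root. We show that this fails for QHetFed, for every choice of optimizer applied to the aggregated model. The cause is the order of its two kinds of aggregation.

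### A. State of the Art

Convergence bounds for hierarchical FL appear in [1]–[3], and with momentum in [4]. Server optimizers are studied in [5], and accelerated rates for identically distributed data are given in [6]. The closest results are those of Charles and Konečný [7] and Charles and Rush [8]. They show that federated averaging on quadratics is gradient descent on a surrogate loss, so that server momentum applies. The counterexamples to this picture in [8] use non-quadratic losses. The trade-off between the bias and the conditioning of the surrogate is sharpened in [9]. These works do not ask which aggregation orders permit acceleration.

Several of our tools are known. The link between spectral shapes and polynomial acceleration is classical [10], and has been applied to games in [11]. Numerical ranges of products of projections are described in [12], [13], which are the source of the angle $\pi/6$ below. Our reduction from adaptive algorithms to polynomials follows the block Krylov idea of [14]. Symmetrizing a product is standard in operator splitting [15] and alternating projections [16]. Concatenations of two palindromes appear in the work of Johnson and Hillar [17] on words in positive definite matrices.

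In hierarchical FL the factors of the product are coupled, since all of them are moments of the same device matrices. We quantify this coupling, and prove that symmetry of the schedule is necessary for every cloud algorithm.

### B. Contributions

*Optimal Exponent:* For every schedule, we characterize the best exponent attainable from the aggregated model. The lower bound covers randomized algorithms with unlimited memory. It holds already for two sets of two devices that share one minimizer.

*Limits of QHetFed:* We determine the excess of its exponent over $1/2$, up to universal constants, for all $\tau\ge1$, $\gamma\ge2$ and $\mu\le1/L$.

*Classification of Schedules:* Schedules fall into three classes, according to whether the exponent $1/2$ is attainable from the aggregate, only through per-set access, or not at all.

*System Optimization:* We give two remedies for QHetFed. One reorders its steps. The other keeps its schedule and limit point, and uses per-set access.

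## II. Hierarchical Scheme with a Cloud Optimizer

### A. Learning Algorithm

There are $C$ sets. Set $l$ has $N_l\ge2$ devices and weight $\pi_l=N_l/\sum_{l'}N_{l'}$. We call the network *balanced* if $\max_l\pi_l\le1/2$.

**Assumption 1 (Quadratic Losses):** Device $n$ in set $l$ has a quadratic loss on $\mathbb R^d$ whose Hessian satisfies $\delta I\preceq A_n^l\preceq LI$. Gradients and uploads are exact. The learning rate is constant, with $\eta=\mu L\in(0,1]$.

A *schedule* is a word $h=(h_1,\dots,h_m)$ of positive integers, with sum $K$. In phase $j$, each device takes $h_j$ gradient steps from its edge model, and the edge server averages the results. A phase of length one is a gradient aggregation. Thus
$$\text{QHetFed: } h=(\underbrace{1,\dots,1}_{\tau},\gamma),\qquad \text{Hier-Local-QSGD: } h=(\underbrace{\gamma,\dots,\gamma}_{\tau}).$$

The *device matrices* $X_n^l=I-\mu A_n^l$ have spectra in $[1-\eta,1-\mu\delta]$. One pass through the schedule in set $l$ is an affine map $\mathcal T_l$ with linear part
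$$\Phi_l=E^l_{h_m}\cdots E^l_{h_1},\qquad E^l_k=\frac1{N_l}\sum_n(X_n^l)^k .$$
We have $\|\Phi_l\|\le c:=(1-\mu\delta)^K$, which agrees to first order with the contraction factor in [1]. The global iteration $\mathcal T=\sum_l\pi_l\mathcal T_l$ has linear part $M=\sum_l\pi_l\Phi_l$ and a unique fixed point $w_\infty$. If the devices share a minimizer, then $w_\infty$ is that minimizer.

Write $\kappa=L/\delta$ and $\langle x\rangle=\min\{1,x\}$. The effective condition number is
$$\chi=\frac{\kappa}{\max\{1,\eta K\}},$$
and we assume $\chi\ge2$ throughout.

A *cloud algorithm* is any adaptive, possibly randomized procedure that knows everything except the losses. We consider two forms of access in each global iteration.

- *Aggregate access:* it broadcasts any $w$ and receives $\mathcal T(w)$. This is the setting of server momentum, adaptive server optimizers [5], and secure aggregation across sets.
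- *Per-set access:* it sends any $w^l$ to set $l$ and receives every $\mathcal T_l(w^l)$.

Fix $\varepsilon\le1/4$. The goal is an output $\hat w$ with $\|\hat w-w_\infty\|\le\varepsilon\|w_0-w_\infty\|$, with probability at least $1/2$ on every instance. Let $R_{\rm agg}$ and $R_{\rm set}$ be the least numbers of global iterations that suffice in every dimension.

### B. Convergence Analysis

**Definition 1.** A *mixture* is a finite family of points $x_i\in[1-\eta,1]$ and complex matrices $\Lambda_i\succeq0$ with $\sum_i\Lambda_i=I$. It defines $E_k=\sum_ix_i^k\Lambda_i$ and $\Phi=E_{h_m}\cdots E_{h_1}$. Its *values* are the numbers $y^*\Phi y$ with $\|y\|=1$. The *angle* of the schedule is
$$\varphi=\sup|\arg(1-z)|\in[0,\pi/2],$$
where the supremum is over all values $z\ne1$ of all mixtures. Put $\alpha(\psi)=\pi/(2\pi-2\psi)$. The *exponent* of the schedule is $\alpha=\alpha(\varphi)$.

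**Theorem 1.** For every schedule and network,
$$R_{\rm agg}\le\lceil12\chi^{\alpha}\log(8/\varepsilon)\rceil .$$
For a balanced network, fixed $h$ and $\eta$, and every $\alpha'<\alpha$,
$$R_{\rm agg}=\Omega\big(\chi^{\alpha'}\log(1/\varepsilon)\big)\qquad\text{as }\chi\to\infty .$$

*Proof:* See Appendix A. ∎

*Remark 1:* The exponent is the same for all balanced networks. Adding devices or sets does not improve it.

The next theorem evaluates the exponent for QHetFed. Its constants are universal, so $\tau$, $\gamma$ and $\mu$ may depend on $\kappa$.

**Theorem 2.** Consider QHetFed with $\tau\ge1$ and $\gamma\ge2$. Put $s=\eta\tau$, $t=\eta\gamma$ and
$$\Psi=\sqrt{\frac{\gamma}{\tau+\gamma}}\;\frac{\langle s\rangle\langle t\rangle^{3/2}}{\langle s+t\rangle^{1/2}} .$$
There are universal constants $c_0,C_0,\chi_0>0$ such that the following hold.

1. $\frac12+c_0\Psi\le\alpha\le\min\{\frac35,\ \frac12+C_0\Psi\}$.
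2. On balanced networks, $R_{\rm agg}\ge c_0\,\chi^{1/2+c_0\Psi}\log(1/\varepsilon)$ whenever $\chi\ge\chi_0$.
3. $\alpha\to3/5$ as $\eta\tau\to\infty$ and $\gamma/\tau\to\infty$.

*Proof:* See Appendix B. ∎

**Corollary 1.** For $\mu=1/L$, we have $\alpha-\frac12=\Theta(\sqrt{\gamma/(\tau+\gamma)})$. Under the learning rate conditions of [1, Theorem 1],
$$\alpha-\frac12=\Theta\Big(\frac{\mu^2L^2\tau\gamma^2}{\tau+\gamma}\Big).$$

*Proof:* In the first case $s,t\ge1$. The conditions of [1] imply $s,t\le1$. ∎

*Remark 2:* All our lower bounds use instances with a common minimizer, so they also bound the time to reach the true optimum. These instances satisfy Assumptions 1–4 of [1] with identity quantizers. As for any quadratics with unequal Hessians, the heterogeneity measure $G^2$ of [1] is finite only on bounded regions.

*Remark 3:* The results concern convergence speed. Our upper bounds do not cover the persistent error caused by quantization and mini-batch noise.

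## III. Comparison with the Conventional Hierarchical Scheme

A word is a *palindrome* if it equals its reversal. A word is a concatenation of two palindromes, one possibly empty, exactly when its reversal is one of its cyclic shifts. Indeed, the reversal of $uv$ equals $vu$ exactly when $u$ and $v$ are palindromes.

**Theorem 3.** Fix $h$ and $\eta$, and let $\chi\to\infty$.

1. If $h$ is a palindrome, then $R_{\rm agg}=O(\sqrt\chi\log(1/\varepsilon))$.
2. If $h$ is not a palindrome, there is $\beta>1/2$ such that $R_{\rm agg}=\Omega(\chi^\beta\log(1/\varepsilon))$ on every balanced network.
3. If $h$ is not a concatenation of two palindromes, there is $\beta>1/2$ such that $R_{\rm set}=\Omega(\chi^\beta\log(1/\varepsilon))$ on every network, including $C=1$.

*Proof:* See Appendix C. ∎

Together with Theorem 4 below, this decides when the exponent $1/2$ is attainable on a balanced network.

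| Schedule | Example | Aggregate access | Per-set access |
|---|---|---|---|
| Palindrome | Hier-Local-QSGD | Yes | Yes |
| Two palindromes, but not one | QHetFed, $\gamma\ge2$ | No | Yes |
| All others | $(1,2,3)$ | No | No |

*Remark 4:* For $C=1$ the two forms of access coincide. The single-cell variant in [1, Corollary 3] therefore attains the exponent $1/2$. The obstruction for QHetFed arises only when several sets are averaged.

## IV. System Optimization

The first remedy is to reorder the steps. For even $\tau$, the *centered schedule* performs $\tau/2$ gradient aggregations, then the $\gamma$ local steps, and then the other $\tau/2$ gradient aggregations. It uses the same numbers of gradient steps and edge aggregations as QHetFed, and it is a palindrome. No choice of constant learning rate for QHetFed matches it.

**Corollary 2.** Let $\tau=\gamma$ be even and $\kappa=(2\tau)^2$. Consider aggregate access on a balanced network whose devices share a minimizer. With $\mu=1/L$, the centered schedule needs $O(\kappa^{1/4}\log(1/\varepsilon))$ global iterations. For every $\mu\le1/L$, QHetFed needs $\Omega(\kappa^{1/4+c_1}\log(1/\varepsilon))$, where $c_1>0$ is universal.

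*Proof:* For $\mu=1/L$ we have $\chi=\sqrt\kappa$. A palindrome has $\varphi=0$, so Theorem 1 gives the first claim. For QHetFed, either $\eta\tau\le1$ and $\chi\ge\kappa/2$, or $\eta\tau>1$, $\Psi=1/\sqrt2$ and $\chi\ge\sqrt\kappa$. Apply part 2 of Theorem 2 in each case. ∎

Without a common minimizer, reordering can change $w_\infty$. The second remedy keeps $w_\infty$. It relies on the fact that many repetitions of the QHetFed schedule form almost a palindrome, and so give an almost symmetric preconditioner.

Put $B_k=I-\sum_l\pi_l\Phi_l^k$. After one global iteration to learn all $\mathcal T_l(0)$, per-set access computes any product $B_kv$ in $k$ global iterations.

**Algorithm 1 (Per-Set Preconditioning).**

1. Set $k=4+\lceil\log^2\chi\rceil$.
2. Let $q$ be the polynomial approximation of $1/x$ specified in Appendix D. It does not depend on the losses.
3. Repeat $w\leftarrow w-\frac16\,q(B_k)\,(w-\mathcal T(w))$.

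**Theorem 4.** If $h$ is a concatenation of two palindromes, then Algorithm 1 gives
$$R_{\rm set}=O\big(\sqrt\chi\,(\log\chi)^7\log(1/\varepsilon)\big)$$
on every network, with a universal constant.

*Proof:* See Appendix D. ∎

*Remark 5:* By Theorems 2 and 4, restricting the cloud to aggregate access has a polynomial price for QHetFed. The gap between the two exponents approaches $1/10$.

## V. Conclusions

On quadratic losses, the order of the edge aggregations decides whether the cloud can obtain square-root acceleration. Aggregate access requires a palindrome, and per-set access requires a concatenation of two. QHetFed separates the two cases, with an aggregate exponent in $(1/2,3/5]$. The exact per-set exponent of the remaining schedules is open, as is the effect of quantization noise on the accelerated methods.

## Appendix A: Proof of Theorem 1

We may work with complex Hermitian device matrices. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ turns them into real symmetric matrices with the same spectra. This identification preserves norms, products and real linear combinations.

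**Lemma 1.** For every mixture, there are Hermitian matrices $X_n^l$ on a larger space, with eigenvalues among the $x_i$, for which all $\Phi_l$ equal one matrix $\Phi\oplus\Phi'$. If the network is balanced, then for each value $z$ there is another choice, with eigenvalues among the $x_i$, for which $z$ is an eigenvalue of $M$.

*Proof:* Embed the original space by the isometry $y\mapsto(\Lambda_i^{1/2}y)_i$, which is Naimark's dilation. Let $W$ project onto its image, and let $X=\bigoplus_ix_iI$. Then $WX^kW$ restricts to $E_k$.

Put $U_n=W+e^{2\pi\mathrm in/N_l}(I-W)$ and $X_n^l=U_nXU_n^*$. Averaging over $n$ removes the off-diagonal blocks, so
$$E_k^l=WX^kW+(I-W)X^k(I-W)$$
for every $l$. This proves the first claim.

Now let $z=y^*\Phi y$. Since all $\pi_l\le1/2$, the weights are the side lengths of a closed, possibly degenerate polygon. Hence there are unit complex numbers $\omega_l$ with $\sum_l\pi_l\omega_l=0$. Conjugate the device matrices of set $l$ by the unitary $J_l=yy^*+\omega_l(I-yy^*)$. Then $My=\sum_l\pi_lJ_l\Phi y=zy$. ∎

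Let $S(\psi,r)=\{\xi:|\xi|\le r,\ |\arg\xi|\le\psi\}$, including $0$.

**Lemma 2.** Let $0\le\psi\le\pi/2$, $0<\lambda\le r$ and $\rho=(\lambda/r)^{\alpha(\psi)}$. For every $T$, the following hold.

(a) There is a real polynomial $p$ of degree at most $T$, with $p(0)=1$, such that $\|p(B)\|\le8e^{-T\rho/3}$ for every matrix $B$ with numerical range in $\lambda+S(\psi,r)$.

(b) There is a finitely supported probability measure $\nu$ on $S(\psi,r)$ such that $\int|p|^2d\nu\ge e^{-6T\rho}$ for every polynomial $p$ of degree at most $T$ with $p(-\lambda)=1$.

*Proof:* Let $g$ be the Green function of the complement of $S=S(\psi,r)$, with pole at infinity. We first show that
$$\rho/3\le g(-\lambda)\le3\rho. \tag{1}$$
The map $\xi\mapsto(-\xi/r')^{\alpha(\psi)}$ sends $\{0<|\xi|<r',\ |\arg(-\xi)|<\pi-\psi\}$ onto a half-disc. The circular arc of this domain therefore has harmonic measure $\frac4\pi\arctan\big((\lambda/r')^{\alpha(\psi)}\big)$ at $-\lambda$.

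For $r'=2r$, we have $g\ge\log2$ on the arc, because $S$ lies in the disc of radius $r$. Also $g\ge0$ on the rays. For $r'=r$, we have $g=0$ on the rays and $g\le\log(3+2\sqrt2)$ on the arc, because $S\supset[0,r]$. The maximum principle and $u\le\frac4\pi\arctan u\le\frac4\pi u$ on $[0,1]$ give (1).

For (a), we use two published results.

- For a compact convex set not containing $0$, with Green function $\tilde g$, some polynomial of degree at most $T$ with $p(0)=1$ has modulus at most $3e^{-T\tilde g(0)}$ on the set [18]. For a segment this is the Chebyshev bound.
- $\|p(B)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $B$ [19].

Apply them to $\lambda+S$. This set is symmetric about the real axis, so we may replace the coefficients of $p$ by their real parts.

For (b), let $\nu$ be the harmonic measure of the complement of $S$, seen from $-\lambda$. The function $\log|p|-Tg$ is subharmonic there, including at infinity. With Jensen's inequality,
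$$-Tg(-\lambda)\le\int\log|p|\,d\nu\le\tfrac12\log\int|p|^2d\nu .$$
By Carathéodory's theorem, a finitely supported probability measure on $S$ has the same moments $\int\xi^i\bar\xi^jd\nu$ for $i,j\le T$. ∎

**Lemma 3.** Let $\lambda=(1-c)/c\le r$. Suppose that every number $c(1-\xi)$ with $\xi\in S(\psi,r)$ is an eigenvalue of $M$ for some Hermitian device matrices with spectra in $[1-\eta,1-\mu\delta]$. Then
$$R_{\rm agg}+1\ge\tfrac14(r/\lambda)^{\alpha(\psi)}\log(1/\varepsilon).$$
If all $\Phi_l$ coincide in each of these examples, the same bound holds for $R_{\rm set}$.

*Proof:* Consider an algorithm with $T$ global iterations, and take $w_0=0$. Apply Lemma 2(b) with degree $T+1$. Form the direct sum of the examples for the atoms of $\nu$. Let $x_0$ be the direct sum of their unit eigenvectors, weighted by the square roots of the masses. After passing to real coordinates, we obtain a global matrix $M_0$ on some $\mathbb R^{d_0}$ and a unit vector $x_0$ with
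$$\|p(M_0)x_0\|\ge e^{-3(T+1)\rho} \tag{2}$$
for all real $p$ of degree at most $T+1$ with $p(1)=1$.

Put $n_0=8d_0(CT+1)$ and take $n_0$ copies of this instance. View vectors as $d_0\times n_0$ matrices, so that $M$ is left multiplication by $M_0$. Let $x=x_0e_1^\top$. Rotate all Hessians by a Haar orthogonal matrix $O$, and give every device the minimizer $Ox$. A query $w$ is answered by
$$O\big(MO^\top w+(I-M)x\big).$$
We allow $C$ queries per global iteration. This covers per-set access when all $\Phi_l$ coincide.

Fix the random seed of the algorithm, and reveal $O$ gradually on a subspace $\mathcal V$, initially spanned by $(I-M)x$. Given what has been revealed, $O$ is a uniformly random isometry from $\mathcal V^\perp$ onto $(O\mathcal V)^\perp$.

If a query has a component orthogonal to $O\mathcal V$, the preimage of that component has a uniform direction in $\mathcal V^\perp$. Generate this direction by projecting a fresh standard Gaussian matrix onto $\mathcal V^\perp$, and add that matrix to $\mathcal V$. After treating all queries $w$ of the iteration in this way, add the vectors $MO^\top w$ to $\mathcal V$ and reveal $O$ on them. Treat the output as one last query.

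At most $CT+1$ Gaussian matrices are used, and we may draw them in advance. Let $Y\subset\mathbb R^{n_0}$ be the span of their rows. The space $\mathcal Y$ of matrices with rows in $Y$ is invariant under $M$. By induction, after $j$ iterations,
$$\mathcal V\subset\{q(M)(I-M)x:\deg q\le j\}+\mathcal Y .$$
Hence $x-O^\top\hat w\in p(M)x+\mathcal Y$ for some $p$ as in (2), and
$$\|\hat w-Ox\|\ge\|p(M_0)x_0\|\operatorname{dist}(e_1,Y).$$

The law of $Y$ is rotation invariant and $\dim Y\le n_0/8$. By Markov's inequality, $\operatorname{dist}(e_1,Y)^2\ge1/2$ with probability at least $3/4$. So for some fixed $O$, the error is at least $e^{-3(T+1)\rho}/\sqrt2$ with probability at least $3/4$ over the seed. Success then requires
$$3(T+1)\rho\ge\log\frac1{\sqrt2\,\varepsilon}\ge\frac34\log\frac1\varepsilon. \qquad ∎$$

We now prove the theorem. Since $K\mu\delta=\langle\eta K\rangle/\chi\le1/2$,
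$$\frac{\langle\eta K\rangle}{2\chi}\le1-c\le\frac{1-c}{c}\le\frac{2\langle\eta K\rangle}{\chi}. \tag{3}$$

*Upper bound.* The matrices $X_n^l/(1-\mu\delta)$ have spectra in $[1-\eta,1]$. Their spectral projections, divided by $N_l$, form a mixture whose product is $\Phi_l/c$. Telescoping gives $\|I-\Phi_l/c\|\le\min\{2,\eta K\}$. The numerical range of $B=I-M$ therefore lies in $(1-c)+S(\varphi,2\langle\eta K\rangle)$.

Take $p(x)=1-xq(x)$ from Lemma 2(a), and output $\hat w=w_0-q(B)(w_0-\mathcal T(w_0))$. Since $Mv=\mathcal T(w_0+v)-\mathcal T(w_0)$, this uses $T$ global iterations. The error is $p(B)(w_0-w_\infty)$, and (3) gives $\rho\ge\chi^{-\alpha}/4$.

*Lower bound.* Choose a value $z_0\neq1$ whose angle $\psi=|\arg(1-z_0)|$ satisfies $\alpha(\psi)>\alpha'$. By continuity, we may assume that all points of its mixture exceed $1-\eta$.

Take the direct sum of this mixture, its complex conjugate, and the scalar mixture at $x=1$. Its values contain the triangle with vertices $1,z_0,\bar z_0$. They therefore contain $1-S(\psi,r)$, where $r=\operatorname{Re}(1-z_0)>0$.

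Apply Lemma 1 and multiply all device matrices by $1-\mu\delta$. This multiplies $M$ by $c$. For large $\kappa$, the spectra lie in $[1-\eta,1-\mu\delta]$. Lemma 3 and (3) complete the proof. ∎

## Appendix B: Proof of Theorem 2

**Lemma 4.** Let $0\preceq U,V\preceq I$, and put $a=y^*(I-U)y$ and $b=y^*(I-V)y$. Then $y^*(I-UV)y$ has real part at least $(a+b)/2$, modulus at most $3(a+b)/2$, and argument at most $\pi/6$ in absolute value.

*Proof:* It equals $a+b-y^*(I-U)(I-V)y$. The last term has modulus at most $\sqrt{ab}\le(a+b)/2$. ∎

Write $f_k(x)=1-(1-x)^k$, so that $\langle kx\rangle/2\le f_k(x)\le\langle kx\rangle$ on $[0,1]$. For QHetFed, $\Phi=E_\gamma P$ with $P=E_1^\tau$. Lemma 4 gives $\varphi\le\pi/6$, and hence $\alpha\le3/5$. Since $\alpha-\frac12=\varphi/(2\pi-2\varphi)$, part 1 reduces to showing $\tan\varphi=\Theta(\Psi)$.

*Upper bound on the angle.* Fix a mixture. Put $A=I-E_1$, so that $0\preceq A\preceq\eta I$, and let $\Delta=E_\gamma-E_1^\gamma$. We claim that
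$$\pm\Delta\preceq2\langle t\rangle\langle\gamma A\rangle . \tag{4}$$

If $t\le1$, then $0\le\gamma x-f_\gamma(x)\le t\gamma x/2$ on $[0,\eta]$. So both $E_\gamma-I+\gamma A$ and $E_1^\gamma-I+\gamma A$ lie between $0$ and $t\gamma A/2$, which gives (4).

If $t\ge1$, use $f_\gamma(x)\le2\gamma x/(1+\gamma x)$. The right side is operator concave, so the operator Jensen inequality gives $0\preceq I-E_\gamma\preceq2\langle\gamma A\rangle$. Also $0\preceq I-E_1^\gamma\preceq\langle\gamma A\rangle$, and (4) follows.

With $\|u\|_\gamma^2=u^*\langle\gamma A\rangle u$, (4) implies $|u^*\Delta v|\le2\langle t\rangle\|u\|_\gamma\|v\|_\gamma$. Put
$$a=y^*(I-E_\gamma)y,\qquad b=y^*(I-P)y,\qquad e=y^*Ay .$$
Concavity of $f_\gamma$ gives $a\ge\langle t\rangle e/(2\eta)$, and we have $b\ge y^*\langle\tau A\rangle y/2$.

Let $\iota=|\operatorname{Im}y^*\Phi y|$. Hermitian terms do not contribute to it, so
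$$\iota=|\operatorname{Im}y^*\Delta Py|=|\operatorname{Im}y^*\Delta(I-P)y|=|\operatorname{Im}y^*(I-E_\gamma)(I-P)y| .$$
By Lemma 4, it suffices to show $\iota=O(\Psi)(a+b)$. There are four cases.

- *$s,t\le1$.* The second expression gives $\iota\le2st\gamma e$. Here $a+b\ge Ke/2$ and $\Psi\ge st\gamma/K$.
- *$s\le1\le t$.* The third expression gives $\iota\le\sqrt a\,\tau\sqrt{\eta e}\le\sqrt2\,sa$. Here $\Psi\ge s/\sqrt2$.
- *$s\ge1$ and $\gamma\ge\tau$.* Here $\Psi\ge1/\sqrt2$, so Lemma 4 suffices.
- *$s\ge1$ and $\gamma<\tau$.* On $[0,\eta]$ we have $\langle\gamma x\rangle\le\langle t\rangle\langle\tau x\rangle$ and $x(1-x)^{2\tau}\le f_\tau(x)/\tau$. Hence $\|y\|_\gamma^2\le2\langle t\rangle b$ and $\|Py\|_\gamma^2\le\gamma b/\tau$. The first expression gives $\iota\le2\sqrt2\langle t\rangle^{3/2}\sqrt{\gamma/\tau}\,b\le4\Psi b$.

*Lower bound on the angle.* Put
$$\beta_1=\frac{\langle t\rangle}{4\gamma},\qquad\beta_2=\frac\eta2,\qquad\sigma^2=\frac{\beta_1\langle s+t\rangle}{16K},$$
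and let $v_1=(\sigma/\beta_1,1)^\top$ and $v_2=(-\sigma/\beta_2,1)^\top$. Place $\Lambda_i=v_iv_i^\top/4$ at $x_i=1-\beta_i$, and place $I-\Lambda_1-\Lambda_2$ at $x=1$. This is a mixture, because $\beta_2\ge2\beta_1$ and $\sigma^2/\beta_1^2\le1/4$ give $\operatorname{tr}(\Lambda_1+\Lambda_2)<1$. We have
$$I-E_k=\begin{pmatrix}\sigma^2a_k&\sigma b_k\\ \sigma b_k&d_k\end{pmatrix},$$
where
$$a_k=\frac14\sum_i\frac{f_k(\beta_i)}{\beta_i^2},\qquad b_k=\frac14\Big(\frac{f_k(\beta_1)}{\beta_1}-\frac{f_k(\beta_2)}{\beta_2}\Big),\qquad d_k=\frac14\sum_if_k(\beta_i).$$

Since $b_1=0$, the matrix $P=\operatorname{diag}(p_1,p_2)$ is diagonal. From $a_1\le1/(2\beta_1)$ and $d_1\ge\eta/8$,
$$1-p_1\le\tau\sigma^2a_1\le\langle s\rangle/32,\qquad1-p_2\ge\langle s\rangle/16 .$$
Also $d_\gamma\ge\langle t\rangle/16$. Since $(1-2\beta_1)^\gamma\ge1/2$,
$$4b_\gamma\ge\sum_{j<\gamma}\big[(1-\beta_1)^j-(1-2\beta_1)^j\big]\ge\frac{\beta_1}2\sum_{j<\gamma}j\ge\frac{\beta_1\gamma^2}8 .$$

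Take $y=(1,\mathrm i)^\top/\sqrt2$ and $\xi_0=y^*(I-\Phi)y$. The first diagonal entry of $I-\Phi$ is nonnegative. The second is
$$1-p_2(1-d_\gamma)\ge\max\{1-p_2,d_\gamma\}\ge\langle s+t\rangle/32 .$$
Together with $\|I-\Phi\|\le2\langle s+t\rangle$, this gives
$$\frac{\langle s+t\rangle}{64}\le\operatorname{Re}\xi_0\le2\langle s+t\rangle,\qquad|\operatorname{Im}\xi_0|=\frac{\sigma b_\gamma(p_1-p_2)}2=\Omega\big(\Psi\langle s+t\rangle\big).$$
Thus $\psi=|\arg\xi_0|=\Omega(\Psi)$, which proves part 1.

For part 2, repeat the lower bound argument of Appendix A with $z_0=1-\xi_0$ and $r=\langle\eta K\rangle/64$. All points of the mixture are at least $1-\eta/2$, so the rescaled matrices are admissible for every $\kappa\ge2$. By (3), $r/\lambda\ge\chi/128$. Lemma 3 gives the claim with universal constants.

*The limit $3/5$.* For $u\in(0,1)$ and $j=0,1,2$, let
$$y_j=(\sqrt{1-u},\ \sqrt u\,e^{2\pi\mathrm ij/3})^\top,\qquad P_j=y_jy_j^* .$$
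Put $\omega=(\eta\tau)^{-1/2}$ and $\beta=(\tau\gamma)^{-1/2}$. Eventually $\omega\le1$ and $\beta\le\eta$. Place $\omega(I-P_1)$ at $1-\eta$, place $(1-\omega)(I-P_2)$ at $1-\beta$, and place the remainder at $1$.

Then $\|E_1-(I-\omega\eta(I-P_1))\|\le\beta$. Since $\tau\beta\to0$ and $\tau\omega\eta\to\infty$, we get $E_1^\tau\to P_1$. Since $\omega\to0$ and $\gamma\beta\to\infty$, we get $E_\gamma\to P_2$. Hence
$$y_0^*\Phi y_0\to z(u)=(1-u+ue^{-2\pi\mathrm i/3})^3 .$$
Finally, $\arg(1-z(u))\to\pi/6$ as $u\to0$. So $\varphi\to\pi/6$, which proves part 3. ∎

## Appendix C: Proof of Theorem 3

If $h$ is a palindrome, every $\Phi$ is Hermitian. Then $\varphi=0$, and Theorem 1 gives part 1. The other parts use two observations.

*The matrices $E_k$ can be varied independently.* Let $k_1,\dots,k_p$ be the distinct letters of $h$, and fix distinct $x_1,\dots,x_p\in(1-\eta,1)$. The matrix $(1-x_i^{k_j})_{i,j}$ is invertible. Otherwise a nonzero polynomial with at most $p+1$ terms would vanish at the $p+1$ positive points $x_1,\dots,x_p,1$, contrary to Descartes' rule of signs.

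Consider mixtures with $\Lambda_i\succ0$ at $x_i$, where $\sum_{i\le p}\Lambda_i\prec I$, and with the remainder at $1$. Call them *interior*. Since
$$I-E_k=\sum_{i\le p}(1-x_i^k)\Lambda_i,$$
their tuples $(E_{k_1},\dots,E_{k_p})$ fill a nonempty open set of Hermitian tuples, in every dimension.

*Hermitian matrices distinguish words.* On $\mathbb C^{m+1}$ with basis $e_0,\dots,e_m$, let
$$Y_k=\sum_{j:h_j=k}(e_je_{j-1}^*+e_{j-1}e_j^*).$$
A path from $e_0$ to $e_m$ in $m$ steps must always move up. So for every word $v$ of length $m$,
$$e_m^*Y_{v_m}\cdots Y_{v_1}e_0=\mathbf 1\{v=h\}. \tag{5}$$

*Part 2.* Suppose $\varphi=0$. Then $E_{h_m}\cdots E_{h_1}$ is Hermitian on an open set of Hermitian tuples. This is a polynomial identity, so it holds for all Hermitian tuples. The adjoint is the product for the reversed word, and (5) shows that $h$ is a palindrome. Every other schedule thus has $\alpha>1/2$, and Theorem 1 applies.

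*Part 3.* We construct eigenvalues of a single $\Phi$ that fill a sector. Take an interior mixture on $\mathbb C\oplus\mathbb C^{m+1}$. For $\sigma\in[0,1]$, let $D=\operatorname{diag}(\sigma,I)$. Replace each $\Lambda_i$, $i\le p$, by $D\Lambda_iD$, and put the remainder at $1$. This is again a mixture, with
$$E_k(\sigma)=\begin{pmatrix}1-\sigma^2a_k&-\sigma b_k^*\\-\sigma b_k&Y_k\end{pmatrix},\qquad0\preceq Y_k\prec I .$$
As the interior mixture varies, $(a_k,b_k,Y_k)_k$ ranges over an open set.

At $\sigma=0$, the number $1$ is a simple eigenvalue of $\Phi$. It continues analytically to an eigenvalue $z(\sigma)$, which satisfies the Schur complement equation
$$z=\Phi_{00}+\Phi_{01}(z-\Phi_{11})^{-1}\Phi_{10}.$$
Here $\Phi_{01}$ and $\Phi_{10}$ are $O(\sigma)$, and the inverse equals $\sum_{j\ge0}(Y_{h_m}\cdots Y_{h_1})^j+O(\sigma)$. Collecting the terms of order $\sigma^2$ gives $z(\sigma)=1-\theta\sigma^2+O(\sigma^3)$, where, with indices modulo $m$,
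$$\theta=\sum_{j=1}^ma_{h_j}-\sum_{j=1}^m\sum_{i\ge0}b_{h_{j+i+1}}^*Y_{h_{j+i}}\cdots Y_{h_{j+1}}b_{h_j}. \tag{6}$$
Each term of the double sum leaves the first coordinate in phase $j$ and returns in phase $j+i+1$.

Suppose $\theta$ is real for every interior mixture. Expression (6) is real analytic on the connected set where all $Y_k$ are Hermitian with $\|Y_k\|<1$. It is therefore real on that whole set, and so is each of its homogeneous parts in $Y$. Take the part of degree $m$, and set all $b_k$ equal to one arbitrary vector. It follows that
$$\sum_{j=1}^mY_{h_{j+m}}\cdots Y_{h_{j+1}}$$
is Hermitian for all Hermitian $Y_k$. For the matrices in (5), its $(m,0)$ entry is at least one. The same entry of its adjoint counts the cyclic shifts of $h$ whose reversal is $h$. By hypothesis this count is zero, a contradiction.

Fix a mixture with $\theta\notin\mathbb R$. Since $|z(\sigma)|\le1$, we have $\psi:=|\arg\theta|/2\in(0,\pi/4]$. Let $\xi\in S(\psi,r)$, with $r$ small. Conjugating the mixture if necessary, the intermediate value theorem gives a small $\sigma\ge0$ with $\arg z(\sigma)=\arg(1-\xi)$. For real $\xi$, take $\sigma=0$.

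For non-real $\xi$, the numbers $-\log z(\sigma)$ and $-\log(1-\xi)$ have the same imaginary part. As $r\to0$, their absolute arguments are $2\psi+o(1)$ and at most $\psi+o(1)$, respectively. So the second has the larger real part. In both cases,
$$1-\xi=u\,z(\sigma)\qquad\text{for some }u\in[1-r,1].$$

Multiply all points of the mixture by $u^{1/K}(1-\mu\delta)$. For small fixed $r$ and large $\kappa$, they lie in $[1-\eta,1-\mu\delta]$, and $c(1-\xi)$ is an eigenvalue of the new $\Phi$. The first claim of Lemma 1 realizes it with all $\Phi_l$ equal. Lemma 3 and (3) give part 3 with $\beta=\alpha(\psi)>1/2$. ∎

## Appendix D: Proof of Theorem 4

A palindromic product of the matrices $E_k^l$ has the form $Z^\top Z$ or $Z^\top E_k^lZ$. Hence $\Phi_l=U_lV_l$ with $0\preceq U_l,V_l\preceq I$. The same is true of $\Phi_l/c$.

**Lemma 5.** In the setting of Lemma 4, let $k\ge2$ and $\zeta=y^*(I-(UV)^k)y$. Then
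$$\operatorname{Re}\zeta\ge\frac{a+b}2,\qquad|\zeta|\le\frac{9k}2(a+b),\qquad|\operatorname{Im}\zeta|\le\frac{\operatorname{Re}\zeta}{\sqrt{k-1}} .$$

*Proof:* Let $J=U^{1/2}VU^{1/2}$ and $R=U^{1/2}J^{k-1}U^{1/2}$. Then $(UV)^k=RV$ and $0\preceq R\preceq U$. Put $a'=y^*(I-R)y\ge a$. We have $U-R\preceq(k-1)(U-UVU)$ and
$$y^*(U-UVU)y=y^*(U-U^2)y+\|(I-V)^{1/2}Uy\|^2\le3a+2b .$$
So $a'+b\le3k(a+b)$. Lemma 4 for the pair $(R,V)$ gives the first two bounds. Next,
$$R(I-V)R=U^{1/2}J^{k-1}(U-J)J^{k-1}U^{1/2}\preceq U^{1/2}J^{2k-2}(I-J)U^{1/2}\preceq\frac{I-R}{k-1},$$
where we used $(k-1)x^{2k-2}(1-x)\le1-x^{k-1}$ on $[0,1]$. By the Cauchy–Schwarz inequality,
$$|\operatorname{Im}\zeta|=|\operatorname{Im}y^*R(I-V)y|\le\sqrt{a'b/(k-1)} .$$
Finally, $\operatorname{Re}\zeta\ge(a'+b)/2\ge\sqrt{a'b}$. ∎

*Exact preconditioning.* Average Lemmas 4 and 5 over the sets. Since $k\ge4$, for every $y\ne0$ the ratio $\varrho=y^*B_1y/y^*B_ky$ satisfies
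$$\frac1{9k}\le|\varrho|\le3,\qquad|\arg\varrho|\le\frac\pi3 .$$
Thus $|1-\varrho/6|^2\le1-|\varrho|/12$, and so $|1-\varrho/6|\le1-1/(216k)$.

Put $Z=I-B_k^{-1}B_1/6$. For $|z|\ge1-1/(432k)$,
$$|y^*B_k(z-Z)y|=|y^*B_ky|\,|z-1+\varrho/6|\ge\frac{(1-c)\|y\|^2}{432k}.$$
Also $\|B_k\|\le2k\langle\eta K\rangle\le4k\chi(1-c)$, by (3). Hence $\|(z-Z)^{-1}\|\le\Gamma:=1728k^2\chi$ for all such $z$. Cauchy's formula gives
$$\|Z^j\|\le\Gamma\Big(1-\frac1{432k}\Big)^j .$$
In particular, $\|Z^{j_0}\|\le1/4$ for a known $j_0=O(k\log\Gamma)=O(\log^3\chi)$.

*Polynomial preconditioning.* Apply Lemma 5 to the matrices $\Phi_l/c$. The numerical range of $B_k$ lies in
$$(1-c^k)+S(\psi,2k\langle\eta K\rangle),\qquad\psi=(k-1)^{-1/2}.$$
We have $\alpha(\psi)\le\frac12+\psi/\pi$, so the choice of $k$ gives $(4k\chi)^{\alpha(\psi)}=O(\sqrt{k\chi})$.

Put $\varepsilon'=1/(8j_0\Gamma^2\chi)$. Lemma 2(a) provides a polynomial $p(x)=1-xq(x)$ with $\|p(B_k)\|\le\varepsilon'$, of degree
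$$O\big(\sqrt{k\chi}\log(1/\varepsilon')\big)=O(\sqrt\chi\log^2\chi).$$
This $q$ is the polynomial in Algorithm 1.

Each update multiplies $w-w_\infty$ by $\tilde Z=I-q(B_k)B_1/6$, and
$$\|\tilde Z-Z\|\le\tfrac16\|p(B_k)\|\,\|B_k^{-1}\|\,\|B_1\|\le\chi\varepsilon' .$$
All powers of $Z$ have norm at most $\Gamma$. Expanding the product gives
$$\|\tilde Z^{j_0}-Z^{j_0}\|\le\Gamma\big((1+\Gamma\chi\varepsilon')^{j_0}-1\big)\le1/4 .$$
Every $j_0$ updates therefore halve the error. One update costs $1+k\deg q=O(\sqrt\chi\log^4\chi)$ global iterations, which proves the theorem. ∎

## References

[1] S. M. Azimi-Abarghouyi and V. Fodor, "A hierarchical federated learning approach for the Internet of Things," arXiv:2403.01540.

[2] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Hierarchical federated learning with quantization: Convergence analysis and system design," arXiv:2103.14272.

[3] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," arXiv:2010.12998.

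[4] Z. Yang et al., "Hierarchical federated learning with momentum acceleration in multi-tier networks," arXiv:2210.14560.

[5] S. Reddi et al., "Adaptive federated optimization," *ICLR*, 2021.

[6] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer, "Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration," arXiv:2509.10439.

[7] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," *AISTATS*, 2021.

[8] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973.

[9] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057.

[10] M. Eiermann, W. Niethammer, and R. S. Varga, "A study of semiiterative methods for nonsymmetric systems of linear equations," *Numer. Math.*, vol. 47, 1985.

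[11] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

[12] H. Klaja, "The numerical range and the spectrum of a product of two orthogonal projections," *J. Math. Anal. Appl.*, vol. 411, 2014.

[13] H. Jeong, M. Kong, D. Needell, W. Swartworth, and R. Ward, "Nearly optimal bounds for cyclic forgetting," *NeurIPS*, 2023.

[14] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

[15] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, 1968.

[16] H. H. Bauschke, F. Deutsch, H. Hundal, and S.-H. Park, "Accelerating the convergence of the method of alternating projections," *Trans. Amer. Math. Soc.*, vol. 355, 2003.

[17] C. R. Johnson and C. J. Hillar, "Eigenvalues of words in two positive definite letters," *SIAM J. Matrix Anal. Appl.*, vol. 23, 2002.

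[18] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov, "Some remarks on the Elman estimate for GMRES," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

[19] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.
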